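\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Stochastic diagonal estimation with adaptive query vector selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
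In this paper, we show that the query vectors of a stochastic diagonal estimator can be learned from products with an implicit $n\times n$ matrix and its transpose. Let $\nu\ge2$ be the number of products that Monte Carlo estimation needs for error $\eps$. Let $\kappa\ge2$ be the number needed when a probing scheme with bounded weights and a correction of rank $\kappa$ are tailored to the matrix in advance. We give an algorithm that has no prior information and reaches error $\eps$ with probability $1-\delta$ from $\mathrm{polylog}(n/\delta)\exp(O(\sqrt{\log\kappa\log\nu}))$ products. For fixed $\kappa$, this replaces $\nu$ by $\nu^{o(1)}$, whereas nonadaptive methods with $o(\sqrt n)$ products cannot beat the Monte Carlo rate even for $\kappa=2$. The same approach recovers exactly the diagonal of a matrix with an unknown $k$-colorable sparsity pattern from $\mathrm{polylog}(n/\delta)\exp(O(\sqrt{\log k\log n}))$ products. These bounds count products in exact arithmetic, and the computation between products is not claimed to take polynomial time. When probing with a fixed number $k$ of colors reaches error $\eps$, a polynomial-time variant uses $\mathrm{polylog}(n/\delta)\,\nu^{1-2/k+o(1)}$ products.
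\end{abstract}

\section{Introduction}

For a matrix $A\in\R^{n\times n}$ that is available only through the products $Ax$ and $A^\T x$, diagonal estimation asks for a vector $\hat d$ such that
\begin{equation}\label{eq:goal}
\mathbb P\{\|\hat d-\diag(A)\|_2\le\eps\}\ge1-\delta .
\end{equation}
Leverage scores, electron densities, subgraph centralities and local triangle counts are all diagonals of such matrices \cite{BKS,HLZ}. The products usually dominate the cost, so the aim is to use far fewer than the $n$ needed to read $A$.

Bekas et al.\ \cite{BKS} proposed the estimator
\begin{equation}\label{eq:bks}
\mathrm{EST}^m_{\diag(A)}=\Big[\sum_{l=1}^m\omega^{(l)}\odot A\omega^{(l)}\Big]\oslash\Big[\sum_{l=1}^m\omega^{(l)}\odot\omega^{(l)}\Big],
\end{equation}
where $\odot$ and $\oslash$ act entrywise. Let $A_\off$ be $A$ with its diagonal set to zero, and write $\|A\|_\off=\|A_\off\|_F$. For Rademacher query vectors the mean square error is $\|A\|_\off^2/m$. We therefore call
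\begin{equation}\label{eq:nu}
\nu=\max\{2,\lceil\|A\|_\off^2/\eps^2\rceil\}
\end{equation}
the \emph{Monte Carlo cost}. Baston and Nakatsukasa \cite{BN}, Dharangutte and Musco \cite{DM} and Hallman et al.\ \cite{HIS} proved tail bounds for Eq.~\eqref{eq:bks}. Amsel et al.\ \cite{ACD} showed that order $\nu$ products are necessary in the worst case when $n$ is large.

There are two main ways to do better on a particular matrix. The first is to remove a low-rank part \cite{BN,ETW,FDHS}. Han, Li and Zhu \cite{HLZ} choose the rank and the number of query vectors adaptively, and they suggest studying adaptive estimators with other types of query vectors. The second is probing, in which the query vectors follow a coloring that separates strongly coupled indices \cite{BKS,TS,SLO,FRS}. The two can be combined \cite{GSO}. Probing can give large gains without any eigenvalue decay, but its guarantees require a graph that locates the large entries. The nearly optimal sparse approximation bounds of Musco and Ramesh \cite{MR} also assume a known pattern. We know of no earlier guarantee for competing with the best probing scheme when only products are available.

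\emph{Contributions.} We let the algorithm choose the query vectors themselves, together with the low-rank part. The benchmark is the cost $\kappa$ of the best such choice made with full knowledge of $A$ (Definition~\ref{def:mask}). Our main result, Theorem~\ref{thm:main}, is that one algorithm, given only $\eps$ and $\delta$, achieves Eq.~\eqref{eq:goal} for every real matrix with
\[
\log^C(2n/\delta)\,\exp\big(C\sqrt{\log\kappa\,\log\nu}\big)
\]
products, where $C$ is an absolute constant. This is $\nu^{o(1)}$ whenever $\kappa$ and $\log(n/\delta)$ are $\nu^{o(1)}$.

Two lower bounds accompany it. First, $\kappa=O(q^2\log^4n)$ whenever any algorithm succeeds with $q$ products after being told the off-diagonal magnitudes up to Frobenius error $\eps$ (Theorem~\ref{thm:all}). Second, nonadaptive algorithms with at most $\sqrt{n/80}$ products cannot beat the Monte Carlo rate, even on matrices for which two probing vectors give the exact answer (Theorem~\ref{thm:nonadaptive}). We also obtain exact recovery for unknown colorable patterns (Theorem~\ref{thm:exact}). These algorithms solve nonconvex problems between products. Theorem~\ref{thm:poly} gives a weaker bound in polynomial time, for a fixed number of probing vectors and no low-rank part.

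Our algorithm refines a probing scheme in stages. The closest earlier idea is due to Assadi, Sundaresan and Yazdanyar \cite{ASY}, who color a graph in a stream by repeatedly coloring a random sample of the edges that are still monochromatic. Products do not directly supply independent edge samples, since all rows see the same query vector. We replace the samples by a uniform approximation of $A_\off\odot A_\off$ (Theorem~\ref{thm:learn}).

\emph{Organization.} Section~\ref{sec:mask} defines the benchmark and proves the lower bounds. Section~\ref{sec:adaptive} constructs and analyzes the adaptive estimator. Section~\ref{sec:special} treats exact recovery and polynomial time. Section~\ref{sec:conclusion} concludes.

\section{Diagonal estimation based on masks}\label{sec:mask}

In this section, we put projection and probing into one form and compare it with arbitrary algorithms.

Throughout, $n\ge2$, $\eps>0$, $0<\delta\le1/2$ and $\ell=\log(2n/\delta)$. Arithmetic is exact, and a product with a matrix may also be a product with its transpose. The absolute constant $C$ may change from line to line. We write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, and $\Diag(z)$ for the diagonal matrix with diagonal $z$. We often use $\rank(X\odot Y)\le\rank(X)\rank(Y)$.

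\subsection{Preliminary analysis}

\begin{definition}\label{def:mask}
A \emph{mask of order $k$} is a matrix $M\in[-1,1]^{n\times n}$ with unit diagonal and rank at most $k$. The \emph{tailored cost} $\kappa=\kappa(A,\eps)$ is the least integer $k\ge2$ for which some mask $M$ of order $k$ and some matrix $L$ of rank at most $k$ satisfy
\[
\|(A-L)\odot M\|_\off\le\eps .
\]
\end{definition}

Masks are bounded, approximate versions of the matrices that define Haemers' minimum rank of a graph \cite{Hae}. If $M=\sum_{l\le k}u_lv_l^\T$, then
\begin{equation}\label{eq:apply}
(A\odot M)x=\sum_{l\le k}u_l\odot A(v_l\odot x),
\end{equation}
and similarly for the transpose. For a Rademacher vector $\omega$, the estimator
\begin{equation}\label{eq:masked}
\diag(L)+\omega\odot\big((A-L)\odot M\big)\omega
\end{equation}
thus costs $k$ products once $L$ and $M$ are known. It is unbiased, with mean square error $\|(A-L)\odot M\|_\off^2$. It covers the following choices.
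\begin{itemize}
\item \emph{Projection.} Take $L=AQQ^\T$ with $Q\in\R^{n\times k}$, and $M=\Omega\Omega^\T/k$ with a random sign matrix $\Omega\in\R^{n\times k}$.
\item \emph{Probing.} For a $k$-coloring of $[n]$, let $M_{ij}=1$ if $i$ and $j$ have the same color, and $M_{ij}=0$ otherwise. A uniformly random coloring gives $\E\|A\odot M\|_\off^2=\|A\|_\off^2/k$. Hence $\kappa\le\nu$.
\item \emph{Other query vectors.} Let $A$ be symmetric. Suppose that the matrix of query vectors in Eq.~\eqref{eq:bks} has nonzero rows $x_i\in\R^k$, whose joint law is invariant under changes of row signs. Given the rows up to sign, the mean square error is $\sum_{i\ne j}A_{ij}^2\langle x_i,x_j\rangle^2/\|x_i\|_2^4$. Pairing $(i,j)$ with $(j,i)$ shows that this is at least $\|A\odot M\|_\off^2$, where $M$ is the Gram matrix of the normalized rows.
\end{itemize}

We need two elementary facts. First, for $m$ Rademacher vectors and any $B$, Hoeffding's inequality and a union bound over the rows give, as in \cite{BN},
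\begin{equation}\label{eq:hoeffding}
\mathbb P\Big\{\|\mathrm{EST}^m_{\diag(B)}-\diag(B)\|_2\le\sqrt{2\ell/m}\,\|B\|_\off\Big\}\ge1-\delta .
\end{equation}
The second fact concerns the nuclear norm $\|\cdot\|_*$.

\begin{lemma}\label{lem:nuclear}
Every square matrix $Y$ satisfies $\|Y_\off\|_*\le2\sqrt{\rank Y}\,\|Y\|_\off$.
\end{lemma}
\begin{proof}
Let $P$ be diagonal with independent uniform entries in $\{0,1\}$, and let $X=PY(I-P)$. Then $Y_\off=4\E X$, $\rank X\le\rank Y$ and $\E\|X\|_F^2=\|Y\|_\off^2/4$. Therefore
\[
\|Y_\off\|_*\le4\sqrt{\rank Y}\,\E\|X\|_F\le2\sqrt{\rank Y}\,\|Y\|_\off.\qedhere
\]
\end{proof}

To see what masks add, let $A_\off$ have entries $\pm1$ on the edges of a $k$-colorable graph that is regular of degree $\sqrt n$, and zeros elsewhere. Then $\kappa\le k$ for every $\eps$, while $\|A\|_\off^2=n^{3/2}$ and $\|A_\off\|_2\le\sqrt n$. By Lemma~\ref{lem:nuclear}, every $L$ of rank $m$ leaves
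\[
\|A-L\|_\off^2\ge\|A\|_\off^2-4m\|A_\off\|_2^2\ge(1-4m/\sqrt n)\|A\|_\off^2 .
\]
Deleting $m$ entries from each row removes at most a fraction $m/\sqrt n$ of the variance. So for $m\ll\sqrt n$, neither a low-rank correction nor a sparse one changes the variance much.

\subsection{Theoretical analysis}

Both lower bounds use the classical fact that adaptive linear measurements of a Gaussian vector leave a Gaussian posterior \cite{TWW}.

\begin{lemma}\label{lem:gauss}
Let $B$ be a centered Gaussian matrix, and put $\var(Y)=\E\langle B,Y\rangle^2$ for deterministic $Y$. Let a deterministic adaptive algorithm compute at most $q$ products $Bx_l$ and $B^\T y_l$ in total and return $\hat d$. Let $\mathcal Q$ be the space of all matrices $\sum_lu_lx_l^\T+\sum_ly_lv_l^\T$, each of which has rank at most $q$. Given the answers, $\diag(B)$ is Gaussian with a covariance $\Sigma$ that satisfies
\[
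z^\T\Sigma z=\min_{Z\in\mathcal Q}\var(\Diag(z)-Z).
\]
If $\tr\Sigma>0$ and $c>0$, the conditional probability of $\|\hat d-\diag(B)\|_2^2\le c\tr\Sigma$ is at most $\sqrt{\mathrm ec}$.
\end{lemma}
\begin{proof}
Each query is fixed once the earlier answers are given. By induction, the conditional law of $B$ is the one obtained by conditioning on the fixed linear functionals $\langle B,Z\rangle$, $Z\in\mathcal Q$. The formula for $\Sigma$ is then Gaussian regression. A Gaussian vector $\xi$ with covariance $\Sigma$ and any mean satisfies
\[
\E\,\mathrm e^{-t\|\xi\|_2^2}\le\det(I+2t\Sigma)^{-1/2}\le(1+2t\tr\Sigma)^{-1/2}\qquad(t>0).
\]
Apply Markov's inequality with $t=1/(2c\tr\Sigma)$.
\end{proof}

\noindent\textbf{Comparison with arbitrary algorithms}

Let $\mathcal N(A,\eps)$ consist of all matrices $E+F$ with $|E_{ij}|\le|A_{ij}|$ for $i\ne j$ and $\|F\|_F\le\eps$. The diagonal of $E$ is unrestricted. Let $q(A,\eps)$ be the least $q\ge2$ for which some algorithm with at most $q$ products has error at most $\eps$, with probability at least $2/3$, on each matrix in $\mathcal N(A,\eps)$. This algorithm may be randomized, adaptive, nonlinear and designed for $A$.

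If a mask of order $k$ satisfies $\|A\odot M\|_\off\le\eps$, then averaging twelve copies of Eq.~\eqref{eq:masked} with $L=0$ shows that $q(A,\eps)\le12k$. The next theorem is a converse.

\begin{theorem}\label{thm:all}
If $q(A,\eps)\le q$, then some mask $M$ of order at most $Cq^2\log^4n$ satisfies $\|A\odot M\|_\off\le\eps$. Consequently, $\kappa(A,\eps)\le Cq^2\log^4n$ whenever $q(A-L,\eps)\le q$ for some $L$ of rank at most $q$.
\end{theorem}
\begin{proof}
Fix $S\subseteq[n]$ of size $s\ge1$ and put $\lambda=2\log(40n^2)$. Let $B=E+F$ be supported on $S\times S$, with all entries of $E$ and $F$ independent centered Gaussians. For distinct $i,j\in S$, the variances of $E_{ii}$, $E_{ij}$ and $F_{ij}$ are $40\eps^2$, $A_{ij}^2/\lambda$ and $\eps^2/(20s^2)$, and $F_{ii}=0$. Gaussian tails and Markov's inequality give $B\in\mathcal N(A,\eps)$ with probability at least $0.9$. So for some fixed random seed, the algorithm succeeds on $B$ with probability at least $0.6>\sqrt{\mathrm e/10}$.

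By Lemma~\ref{lem:gauss}, some sequence of answers has $\tr\Sigma<10\eps^2$. The average of $z^\T\Sigma z$ over $z\in\{\pm1\}^n$ is $\tr\Sigma$. Hence there are a sign vector $z$ and a matrix $Z$ of rank at most $q$ with
\[
40\eps^2\sum_{i\in S}(z_i-Z_{ii})^2+\sum_{i,j\in S,\ i\ne j}\Big(\frac{A_{ij}^2}{\lambda}+\frac{\eps^2}{20s^2}\Big)Z_{ij}^2<10\eps^2 .
\]
In particular $|Z_{ii}|\ge1/2$ for $i\in S$. The matrix $N=(Z_{ij}/Z_{ii})_{i,j\in S}$ has unit diagonal and rank at most $q$, and
\[
\sum_{i\ne j}A_{ij}^2N_{ij}^2\le40\lambda\eps^2,\qquad\|N\|_F^2\le801s^2 .
\]
Write $N=UV^\T$, where $V$ has at most $q$ orthonormal columns, and let $u_i,v_i$ be the rows of $U,V$. Then $\sum\|u_i\|_2^2\le801s^2$ and $\sum\|v_i\|_2^2\le q$. At least $s/2$ indices satisfy both $\|u_i\|_2^2\le3204s$ and $\|v_i\|_2^2\le4q/s$. On the principal block with these indices, $|N_{ij}|\le114\sqrt q$.

Start with $S=[n]$, keep this block, and repeat on the remaining indices. After $p\le1+\log_2n$ steps we have a block diagonal matrix $N'$ with unit diagonal and rank at most $pq$. Its entries are at most $114\sqrt q$ in modulus, and $\|A\odot N'\|_\off^2\le40p\lambda\eps^2$.

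Put $K=\max\{114\sqrt q,\sqrt{40p\lambda}\}$ and $h=\lceil2K^2\log(2n^2)\rceil$. By Hoeffding's inequality, there is $\Omega\in\{\pm1\}^{n\times h}$ for which all off-diagonal entries of $\Omega\Omega^\T/h$ are at most $1/K$ in modulus. Then $M=N'\odot(\Omega\Omega^\T/h)$ is a mask of order $pqh\le Cq^2\log^4n$, and $\|A\odot M\|_\off\le\eps$. For the second claim, apply the first to $A-L$.
\end{proof}

\noindent\textbf{Limits of nonadaptive algorithms}

An algorithm is nonadaptive if it chooses all query vectors before seeing an answer. The \emph{graph of $A$} joins $i\ne j$ when $A_{ij}\ne0$ or $A_{ji}\ne0$. If this graph is bipartite, then $\kappa(A,\eps)=2$ for every $\eps$.

\begin{theorem}\label{thm:nonadaptive}
Let $m\ge1$ and $n\ge80m^2$. For every randomized nonadaptive algorithm with $m$ products, there is a symmetric $A$ with a bipartite graph such that
\[
\mathbb P\Big\{\|\hat d-\diag(A)\|_2>\frac{\|A\|_\off}{600\sqrt m}\Big\}\ge\frac12 .
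\]
\end{theorem}
\begin{proof}
Assign each index to $S_1$ or $S_2$ independently and uniformly. Let $A$ be symmetric, with independent centered Gaussian entries on and above the diagonal. The variance is $n$ on the diagonal, $1$ between the parts, and $0$ elsewhere. By averaging, it suffices to prove the probability bound for this random $A$ and a deterministic algorithm. Since $A$ is symmetric, the algorithm sees $AX$ for a fixed $X\in\R^{n\times m}$, whose rows we denote by $x_i^\T$.

Let $T_i$ be the part that does not contain $i$, and put
\[
G_i=\sum_{j\in T_i}x_jx_j^\T,\qquad\lambda_i=x_i^\T(G_i+x_ix_i^\T)^+x_i .
\]
The set $T_i\cup\{i\}$ has the law of $S_1$ conditioned on containing $i$. The leverage scores of the rows in $S_1$ sum to at most $m$. As in \cite{CLM}, it follows that $\E\sum_i\lambda_i\le2m$. So with probability at least $0.9$, at least $n/2$ indices have $\lambda_i\le40m/n\le1/2$. Fix such a partition and call these indices good.

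For good $i$, the vector $x_i$ lies in the range of $G_i$, since otherwise $\lambda_i=1$. Let $w_i\in\R^n$ have entries $x_j^\T G_i^+x_i$ for $j\in T_i$, and zeros elsewhere. Then
\[
X^\T w_i=x_i,\qquad\|w_i\|_2^2=x_i^\T G_i^+x_i=\frac{\lambda_i}{1-\lambda_i}\le\frac{80m}{n}.
\]
Let $\Delta$ be the space of vectors $z$ supported on good indices such that $\sum_{i\in S_a}z_ix_ix_i^\T=0$ for $a=1,2$. Its dimension is at least $n/2-m(m+1)\ge n/4$. For a unit vector $z\in\Delta$, put
\[
F=\sum_{i\text{ good}}z_i(e_iw_i^\T+w_ie_i^\T).
\]
This matrix is symmetric and supported between the parts, and $\|F\|_F^2\le320m/n$. On each part, $w_i$ is a fixed linear function of $x_i$. Hence $\sum_iz_iw_ix_i^\T=0$, which gives $FX=\Diag(z)X$.

Thus $\Diag(z)-F$ is orthogonal to the space $\mathcal Q$ of Lemma~\ref{lem:gauss}. For $Z\in\mathcal Q$ and $Y=\Diag(z)-Z$, the Cauchy--Schwarz inequality yields
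\[
1=\langle\Diag(z)-F,Y\rangle=\sum_iz_iY_{ii}-\sum_{i<j}F_{ij}(Y_{ij}+Y_{ji})\le\Big(\frac1n+\frac{160m}{n}\Big)^{1/2}\var(Y)^{1/2}.
\]
So $z^\T\Sigma z\ge n/(161m)$, and summing over an orthonormal basis of $\Delta$ gives $\tr\Sigma\ge n^2/(644m)$. By Lemma~\ref{lem:gauss} with $c=1/100$, the squared error exceeds $n^2/(64400m)$ except with probability $0.17$. Also $\|A\|_\off^2\le5n^2$ except with probability $0.1$, by Markov's inequality. The three exceptional probabilities sum to less than $1/2$, and $5\cdot64400<600^2$.
\end{proof}

We next show that adaptivity removes this obstruction.

\section{Adaptive diagonal estimator}\label{sec:adaptive}

For a known mask $H$ and a known matrix $Z$,
\begin{equation}\label{eq:split}
\diag(A)=\diag(Z)+\diag(B),\qquad B=A\odot H-Z .
\end{equation}
By Eq.~\eqref{eq:apply}, a product with $B$ costs at most $\rank H$ products with $A$. We look for $H$ of small rank and $Z$ such that $\|B\|_\off=O(\eps)$.

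Algorithm~\ref{alg:proto} is a prototype with two parameters. Each of its $r$ stages multiplies the cost of a product by at most $k$. We will show that each stage also divides the excess variance by $k^r$. A cost of $k^{O(r)}$ therefore buys a reduction by $k^{r^2}$. Algorithm~\ref{alg:adaptive} searches for $k$ and $r$, and stops when the remaining variance is small.

\begin{algorithm}[ht]
\caption{Prototype algorithm with fixed parameters}\label{alg:proto}
\begin{algorithmic}[1]
\STATE \textbf{Input} Matrix $A$, integers $k\ge2$ and $r\ge1$, failure probability $\delta$
\STATE \textbf{Initialize} $H_0=\one\one^\T$, $Z_0=0$, and write $B_s=A\odot H_s-Z_s$
\FOR{$s=1$ to $r$}
\STATE Obtain $(M_s,Y_s)$ from Lemma~\ref{lem:stage} for $B_{s-1}$, with order $k$, rank $h=k(2k)^s$, accuracy $\eta=k^{-r}$ and failure probability $\delta/r$
\STATE $H_s=H_{s-1}\odot M_s$, \quad $Z_s=Z_{s-1}\odot M_s+Y_s$
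\ENDFOR
\RETURN $H_r$ and $Z_r$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Diagonal estimation with adaptive query vector selection}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE \textbf{Input} Matrix $A$, error tolerance $\eps$, failure probability $\delta$
\FOR{$j=1,2,\dots$}
\FOR{$r=1$ to $j$}
\STATE $k=2^{\lfloor j/r\rfloor}$, \quad $\delta_j=4^{-j}\delta/2$
\STATE Obtain $H,Z$ from Algorithm~\ref{alg:proto} with $(k,r,\delta_j)$, and write $B=A\odot H-Z$
\STATE Obtain $\bar\beta\in[\|B\|_\off,2\|B\|_\off]$ from Lemma~\ref{lem:sum}, with failure probability $\delta_j$
\IF{$\bar\beta\le4\eps$}
\RETURN $\diag(Z)+\mathrm{EST}^m_{\diag(B)}$, using $m=\lceil32\log(4n/\delta)\rceil$ Rademacher vectors
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every call uses fresh randomness. The first difficulty is to predict the variance of all masks from few products. The second is to choose the mask and the low-rank term jointly. We treat them in turn and then count the products.

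\subsection{Determination of the variance matrix}

The variance of a mask is $\|B\odot M\|_\off^2=\langle W,M\odot M\rangle$, where $W=B_\off\odot B_\off$. We cannot multiply by $W$, but we can estimate its partial sums.

For a matrix $W$ with nonnegative entries, a \emph{sum query of accuracy $\gamma$} takes a set $S\subseteq[n]$. It returns the $n$ row sums $\sum_{j\in S}W_{ij}$, each with relative error at most $\gamma$. The same query for $W^\T$ is also allowed.

\begin{lemma}\label{lem:sum}
For $W=B_\off\odot B_\off$ and $0<\gamma\le1/2$, a sum query can be answered from $O(\ell/\gamma^2)$ products with $B$, with probability at least $1-\delta$. In particular, $O(\ell)$ products give $\bar\beta\in[\|B\|_\off,2\|B\|_\off]$ with this probability.
\end{lemma}
\begin{proof}
For independent Rademacher vectors $\omega,\omega'$, put
\[
z=2^{-1/2}\big(\omega\odot B(\one_S\odot\omega)-\omega'\odot B(\one_S\odot\omega')\big).
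\]
The diagonal of $B$ cancels, and $z_i=2^{-1/2}\sum_{j\in S\setminus\{i\}}B_{ij}(\omega_i\omega_j-\omega_i'\omega_j')$. For fixed $i$, the signs $\omega_i\omega_j$ and $\omega_i'\omega_j'$ are independent. So $z_i$ is subgaussian with variance proxy $\E z_i^2=\sum_{j\in S}W_{ij}$. Average $z_i^2$ over $O(\ell/\gamma^2)$ independent copies, and apply Bernstein's inequality and a union bound over $i$. Column sums use $B^\T$. For the last claim, take $S=[n]$ and $\gamma=1/2$, and let $\bar\beta^2$ be twice the sum of the answers.
\end{proof}

We measure the approximation of $W$ in the norm
\[
\|X\|_G=\sup\Big\{\sum_{i,j}X_{ij}\langle u_i,v_j\rangle:\ \|u_i\|_2,\|v_j\|_2\le1\Big\},
\]
where the vectors may have any dimension. Put $|X|_1=\sum_{i,j}|X_{ij}|$. Then $\|X\|_G\le|X|_1$, and $\|X\|_G\le\sqrt{|\mathcal I||\mathcal J|}\,\|X\|_2$ if $X$ is supported on $\mathcal I\times\mathcal J$. We also use the Schur test: if the absolute row sums of $X$ are at most $a$ and its absolute column sums are at most $b$, then $\|X\|_2\le\sqrt{ab}$.

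For dense bounded matrices, sampling approximations of this kind go back to Frieze and Kannan \cite{FK}. We need an error relative to $|W|_1$, with no assumption on density or on the sizes of the entries. The proof combines the count-min sketch \cite{CM} with a reconstruction from sampled rows and columns, as in CUR approximation \cite{DKM}.

\begin{theorem}\label{thm:learn}
Let $W\in\R^{n\times n}$ have nonnegative entries, and let $0<\eta\le1/2$. From $(\ell/\eta)^C$ sum queries of accuracy $(\eta/\ell)^C$, one can compute, in time polynomial in $n$ and $\ell/\eta$, a matrix $\hat W$ such that
\[
\mathbb P\{\|W-\hat W\|_G\le\eta|W|_1\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
Put
\[
\Pi=\big(1+\log_2(72n^2/\eta)\big)^3,\qquad\gamma=\Big(\frac{\eta}{204\,\Pi}\Big)^2,\qquad t=\big\lceil20\gamma^{-2}\log(20n\Pi/\delta)\big\rceil .
\]
All sum queries have accuracy $\gamma$.

\emph{Step 1: splitting into pieces.} Query $S=[n]$ on both sides and discard the zero rows and columns. If nothing remains, return $0$. Otherwise, double the answers and round up to powers of two. This gives $\rho_i$ between one and six times the $i$th row sum, and $\sigma_j$ between one and six times the $j$th column sum. Let $w=\sum_i\rho_i\in[|W|_1,6|W|_1]$ and $\theta_0=\eta w/(12n^2)$. Let $\Theta$ consist of the numbers $2^a\theta_0\le w$, $a=0,1,\dots$. For $0\le x\le w$,
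\[
x=\min\{x,\theta_0\}+\sum_{\theta\in\Theta}\phi_\theta(x),\qquad\phi_\theta(x)=\min\{(x-\theta)_+,\theta\}.
\]
Apply this to every entry of $W$. Dropping the first term costs at most $n^2\theta_0\le\eta|W|_1/2$ in $\|\cdot\|_G$.

Split each $\phi_\theta(W)$ into pieces $P$ supported on $\mathcal I\times\mathcal J$, where $\mathcal I=\{i:\rho_i=\rho\}$ and $\mathcal J=\{j:\sigma_j=\sigma\}$. A piece vanishes unless $\theta_0<\rho,\sigma\le6w$, so at most $\Pi$ pieces remain. Moreover $|\mathcal I|\le6|W|_1/\rho$ and $|\mathcal J|\le6|W|_1/\sigma$. It therefore suffices to approximate each
\[
N=P/\sqrt{\rho\sigma}
\]
to spectral error $\eta/(12\Pi)=17\sqrt\gamma$, with failure probability $\delta/\Pi$. Note that $\|N\|_2\le1$ by the Schur test.

\emph{Step 2: sampling rows and columns.} Fix a piece. On $\mathcal I\times\mathcal J$, put $V_{ij}=\min\{W_{ij},\theta\}\ge P_{ij}$. Independently keep each column with probability $p=\min\{1,t\theta/\rho\}$ and each row with probability $p'=\min\{1,t\theta/\sigma\}$. Call the samples $\mathcal J'$ and $\mathcal I'$. By Chernoff's bound, except with probability $2n\mathrm e^{-t/3}$,
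\begin{equation}\label{eq:sums}
\sum_{j\in\mathcal J'}V_{ij}\le2p\rho\quad(i\in\mathcal I),\qquad\sum_{i\in\mathcal I'}V_{ij}\le2p'\sigma\quad(j\in\mathcal J).
\end{equation}
Let $D_c=p^{-1/2}\Diag(\one_{\mathcal J'})$ and $D_r=p'^{-1/2}\Diag(\one_{\mathcal I'})$, and put
\[
N_c=ND_c,\qquad N_r=D_rN,\qquad N_{rc}=D_rND_c .
\]
Under Eq.~\eqref{eq:sums}, the Schur test gives $\|N_c\|_2,\|N_r\|_2\le\sqrt2$ and $\|N_{rc}\|_2\le2$.

The matrix Bernstein inequality \cite[Thm.~1.4]{Tro} has the following consequence. If $X$ has at most $2n$ rows, $\|X\|_2^2\le3$, and its squared column norms are at most $3p/t$, then
\[
\mathbb P\{\|XD_c^2X^\T-XX^\T\|_2>\gamma\}\le4n\mathrm e^{-\gamma^2t/20}.
\]
Indeed, the centered summands have norm at most $3/t$, and the variance parameter is at most $9/t$.

Condition on a row sample that satisfies the second part of Eq.~\eqref{eq:sums}. The squared column norms of $N$ and $N_r$ are then at most $\theta/\rho$ and $2\theta/\rho$. If $p<1$, apply the bound to $N$ stacked on $N_r$, and read the off-diagonal block. If $p'<1$, also apply it, unconditionally, to $N^\T$ and $D_r$; the squared row norms of $N$ are at most $\theta/\sigma$. Except with additional probability $8n\mathrm e^{-\gamma^2t/20}$, we get
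\begin{equation}\label{eq:products}
\|N_cN_{rc}^\T-NN_r^\T\|_2\le\gamma,\qquad\|N_r^\T N_r-N^\T N\|_2\le\gamma .
\end{equation}
If $p=1$ or $p'=1$, the corresponding inequalities in Eqs.~\eqref{eq:sums} and \eqref{eq:products} hold trivially.

\emph{Step 3: reading the sampled entries.} Assign the columns in $\mathcal J'$ independently and uniformly to $b=\lceil4t/\gamma\rceil$ buckets, and make a sum query for each bucket. Repeat this $t$ times. For $i\in\mathcal I$ and $j\in\mathcal J'$, let $\tilde W_{ij}$ be the smallest answer for row $i$ among the buckets that contain $j$.

In one repetition, the sum of $V_{ij'}$ over the other columns $j'$ in that bucket has mean at most $2t\theta/b\le\gamma\theta/2$. With probability at least $1/2$ it is at most $\gamma\theta<\theta$, and then $V_{ij'}=W_{ij'}$ for all its terms. So except with probability $n^22^{-t}$, all these estimates satisfy
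\[
(1-\gamma)W_{ij}\le\tilde W_{ij}\le(1+\gamma)(W_{ij}+\gamma\theta).
\]
If $W_{ij}\le\theta/2$ or $W_{ij}\ge3\theta$, this gives $\phi_\theta(\tilde W_{ij})=\phi_\theta(W_{ij})$. Otherwise $|\tilde W_{ij}-W_{ij}|\le5\gamma\theta$ and $V_{ij}\ge\theta/2$. Since $\phi_\theta$ is $1$-Lipschitz, in every case
\[
|\phi_\theta(\tilde W_{ij})-P_{ij}|\le10\gamma V_{ij}.
\]
Read the rows in $\mathcal I'$ in the same way from column sums. We obtain approximations $\tilde N_c$, $\tilde N_r$ and $\tilde N_{rc}=D_r\tilde N_c$. By Eq.~\eqref{eq:sums} and the Schur test, each has spectral error at most $20\gamma\le1$.

\emph{Step 4: reconstruction.} Put $\lambda=121\gamma$ and $K=\tilde N_r^\T\tilde N_r+\lambda I$. Step 3 and Eq.~\eqref{eq:products} give
\[
\|\tilde N_c\tilde N_{rc}^\T-N\tilde N_r^\T\|_2\le100\gamma+\gamma+20\gamma=\lambda,\qquad\|\tilde N_r^\T\tilde N_r-N^\T N\|_2\le101\gamma .
\]
In particular $N^\T N\preceq K$, so $\|NK^{-1}\|_2\le\lambda^{-1/2}$. Also $\|\tilde N_rK^{-1}\|_2\le\lambda^{-1/2}/2$. The computable matrix $\hat N=\tilde N_c\tilde N_{rc}^\T\tilde N_rK^{-1}$ satisfies
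\[
\hat N-N=(\tilde N_c\tilde N_{rc}^\T-N\tilde N_r^\T)\tilde N_rK^{-1}-\lambda NK^{-1}.
\]
Hence $\|\hat N-N\|_2\le\frac32\sqrt\lambda\le17\sqrt\gamma$, as required.

The failure probability for one piece is at most $10n\mathrm e^{-\gamma^2t/20}+2n^22^{-t}\le\delta/\Pi$. The total number of sum queries is at most $2+2\Pi bt\le(\ell/\eta)^C$.
\end{proof}

By Lemma~\ref{lem:sum} and a union bound over the sum queries, Theorem~\ref{thm:learn} applies to $W=B_\off\odot B_\off$ at a cost of $(\ell/\eta)^C$ products with $B$.

\subsection{Determination of the mask and the low-rank term}

\begin{lemma}\label{lem:stage}
Let $k,h\ge1$ and $0<\eta\le1/2$. With probability at least $1-\delta$, one can find from $(kh\ell/\eta)^C$ products with $B$ a mask $M$ of order $k$ and a matrix $Y$ of rank at most $h$ such that
\[
\|B\odot M-Y\|_\off^2\le\inf_{M',Y'}\|B\odot M'-Y'\|_\off^2+\eta\|B\|_\off^2 .
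\]
The infimum is over all masks of order $k$ and all matrices of rank at most $h$.
\end{lemma}
\begin{proof}
Put $\beta=\|B\|_\off$, $W=B_\off\odot B_\off$ and $\eta_1=\eta/(51k^2h)$. We make four estimates, each with failure probability $\delta/4$. Lemma~\ref{lem:sum} gives $\bar\beta\in[\beta,2\beta]$. If $\bar\beta=0$, return $M=\one\one^\T$ and $Y=0$. Theorem~\ref{thm:learn} gives $\hat W$ with $\|W-\hat W\|_G\le\eta_1\beta^2$. Eq.~\eqref{eq:hoeffding} gives $d$ with $\|d-\diag(B)\|_2\le\eta_1\beta/2$. Then $B'=B-\Diag(d)$ has $\|B'\|_F\le2\beta$.

The fourth estimate is a randomized range approximation. Let $\Omega$ be Gaussian with $2a$ columns, $a\ge4$, and let $Q$ be an orthonormal basis for the range of $B'\Omega$. By \cite[Cor.~10.9]{HMT} with target rank and oversampling both equal to $a$,
\[
\|B'-QQ^\T B'\|_2\le Ca^{-1/2}\|B'\|_F
\]
except with probability $6\mathrm e^{-a}$. (If $2a\ge n$, the error is zero.) With $a=O(\ell/\eta_1^2)$, the matrix $\hat B=QQ^\T B'$ satisfies $\|B_\off-\hat B\|_2\le\eta_1\beta$. No further products are needed.

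The objective is
\[
f(M,Y)=\|B\odot M-Y\|_\off^2=\langle W,M\odot M\rangle-2\langle B_\off,(M\odot Y)_\off\rangle+\|Y\|_\off^2 .
\]
Restricting to $\|Y\|_\off\le2\bar\beta$ does not change its infimum, since otherwise $f(M,Y)>\beta^2\ge f(M,0)$. Define $\hat f$ by replacing $W$ and $B_\off$ with $\hat W$ and $\hat B$ on the right-hand side. We bound the changes in the two terms uniformly over the restricted set.
\begin{itemize}
\item \emph{The first term.} Choose $\rank M$ columns $u_l$ of $M$ that span the largest volume. By Cramer's rule, $M=\sum_lu_lv_l^\T$ with all entries of $u_l$ and $v_l$ in $[-1,1]$. So $M\odot M$ is a sum of at most $k^2$ outer products of such vectors, and
\[
|\langle W-\hat W,M\odot M\rangle|\le k^2\eta_1\beta^2 .
\]
\item \emph{The second term.} Lemma~\ref{lem:nuclear} gives $\|(M\odot Y)_\off\|_*\le2\sqrt{kh}\,\|Y\|_\off\le8\sqrt{kh}\,\beta$. Hence
\[
2|\langle B_\off-\hat B,(M\odot Y)_\off\rangle|\le16\sqrt{kh}\,\eta_1\beta^2 .
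\]
\end{itemize}
Thus $|f-\hat f|\le\eta\beta^2/3$. Return a pair in the restricted set that minimizes $\hat f$ to within $\eta\bar\beta^2/12\le\eta\beta^2/3$. This is a semialgebraic problem with known data, so it can be solved in finitely many steps.
\end{proof}

\subsection{Determination of the total number of products}

Masks have entries of modulus at most one, so applying one never spoils the best scheme for $A$. This is why Lemma~\ref{lem:stage} can be iterated even if it never finds that scheme.

\begin{lemma}\label{lem:proto}
With probability at least $1-\delta$, Algorithm~\ref{alg:proto} uses at most $(k^r\ell)^C$ products with $A$, and
\[
\|A\odot H_r-Z_r\|_\off^2\le2\|(A-L)\odot M\|_\off^2+k^{-r^2}\|A\|_\off^2
\]
for every mask $M$ of order $k$ and every $L$ of rank at most $k$.
\end{lemma}
\begin{proof}
Suppose that all $r$ calls succeed. Fix $L$ and $M$, and put $\tau=\|(A-L)\odot M\|_\off$ and $L_s=L\odot H_s-Z_s$. Then
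\[
B_s=B_{s-1}\odot M_s-Y_s,\qquad L_s=L_{s-1}\odot M_s-Y_s .
\]
Since $\rank L_0\le k$ and $\rank Y_s\le k(2k)^s$, induction gives $\rank L_s\le(2k)^{s+1}$. So $Y'=L_{s-1}\odot M$ has rank at most $k(2k)^s$, and $(M,Y')$ is admissible at stage $s$. Moreover,
\[
B_{s-1}\odot M-Y'=(A-L)\odot M\odot H_{s-1},
\]
whose off-diagonal norm is at most $\tau$. Lemma~\ref{lem:stage} yields
\[
\|B_s\|_\off^2\le\tau^2+k^{-r}\|B_{s-1}\|_\off^2 .
\]
Iterating and using $k^{-r}\le1/2$ proves the inequality.

In each stage $h\le k^{2r+1}$ and $1/\eta=k^r$, so there are at most $(k^r\ell)^C$ products with $B_{s-1}$. Each costs at most $\rank H_{s-1}\le k^{r-1}$ products with $A$. Summing over the $r\le k^r$ stages gives the count.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$, $\eps>0$ and $0<\delta\le1/2$. Let $\nu$ be the Monte Carlo cost in Eq.~\eqref{eq:nu}, and let $\kappa$ be the tailored cost in Definition~\ref{def:mask}. With probability at least $1-\delta$, Algorithm~\ref{alg:adaptive} returns $\hat d$ with $\|\hat d-\diag(A)\|_2\le\eps$ after at most
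\[
\log^C(2n/\delta)\,\exp\big(C\sqrt{\log\kappa\,\log\nu}\big)
\]
products with $A$ and $A^\T$.
\end{theorem}
\begin{proof}
The probability that some call in line 5 or 6 fails is at most $\sum_j2j\delta_j=4\delta/9$. When the algorithm stops with a correct $\bar\beta$, we have $\|B\|_\off\le4\eps$. By Eqs.~\eqref{eq:hoeffding} and \eqref{eq:split}, its error then exceeds $\eps$ with probability at most $\delta/2$.

It remains to count the products when no call fails. Put
\[
a=\lceil\log_2\kappa\rceil,\qquad r_*=\big\lceil\sqrt{(\log_2\nu)/a}\,\big\rceil,\qquad j_*=ar_* .
\]
The trial $(j_*,r_*)$ has $k=2^a\ge\kappa$ and $k^{r_*^2}\ge\nu$. If it is reached, Lemma~\ref{lem:proto} gives $\|B\|_\off^2\le3\eps^2$. Then $\bar\beta\le2\sqrt3\,\eps<4\eps$, and the algorithm stops.

Every trial with $j\le j_*$ has $k^r\le2^{j_*}$ and $\log(2n/\delta_j)\le\ell+3j_*$. There are at most $j_*^2$ such trials. The total number of products, including the final estimate, is therefore at most $(2^{j_*}\ell)^C$. Finally, $a\le2\log_2\kappa$ and $\kappa\le\nu$, so
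\[
j_*\le a+\sqrt{a\log_2\nu}\le4\sqrt{\log_2\kappa\,\log_2\nu}.\qedhere
\]
\end{proof}

\begin{corollary}
If $q(A-L,\eps)\le q$ for some $L$ of rank at most $q$, then the number of products in Theorem~\ref{thm:main} is at most $\ell^C\exp(C\sqrt{\log(q\ell)\log\nu})$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:all} gives $\log\kappa\le C\log(q\ell)$.
\end{proof}

\begin{remark}
The bound improves on Monte Carlo estimation only when $\kappa$ and $\ell$ are at most a small power of $\nu$. One can always cap the cost at $O(\nu\ell)$ by estimating $\nu$ with Lemma~\ref{lem:sum} and switching to Eq.~\eqref{eq:hoeffding} when that budget is spent. The trace is obtained at the same cost as the diagonal: $\tr(Z)+\omega^\T B\omega$ is unbiased with variance at most $2\|B\|_\off^2\le32\eps^2$, so a median of means of $O(\ell)$ samples reaches error $\eps$.
\end{remark}

\section{Results for matrices with good probing schemes}\label{sec:special}

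In this section, the benchmark has no low-rank term and every stage chooses a coloring. The mask $M$ of a coloring is a Gram matrix of unit vectors, and $M\odot M=M$. In particular,
\begin{equation}\label{eq:color}
|\langle W-\hat W,M\rangle|\le\|W-\hat W\|_G .
\end{equation}

\subsection{Exact recovery with an unknown sparsity pattern}

\begin{theorem}\label{thm:exact}
Let $2\le k\le n$ be given, and suppose that the unknown graph of $A$ is $k$-colorable. With probability at least $1-\delta$, one can compute $\diag(A)$ exactly from $\ell^C\exp(C\sqrt{\log k\log n})$ products with $A$ and $A^\T$.
\end{theorem}
\begin{proof}
For a matrix $B$, now let $W$ be the indicator matrix of its nonzero off-diagonal entries. We answer sum queries for $W$ by subsampling, as in distinct element counting \cite{FM}. Fix $S$ and put $c_i=\sum_{j\in S}W_{ij}$. For each $p=2^{-a}$ with $1\le a\le\lceil\log_2n\rceil+1$, keep the elements of $S$ independently with probability $p$. Let $g$ be standard Gaussian on the kept set and zero elsewhere. The index $i$ is outside the kept set with probability at least $1/2$. Given this event, $(Bg)_i=0$ has probability $\pi_p=(1-p)^{c_i}$.

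Thus $O(\ell/\gamma^2)$ draws for each $p$ estimate all these probabilities to within a small constant times $\gamma$, with probability at least $1-\delta$. If $c_i\ge1$, some $p$ has $pc_i\in(1/4,1/2]$ and hence $\pi_p\in[0.5,0.78]$. Take any $p$ whose estimate $\hat\pi_p$ lies in $[0.4,0.9]$, and return $\log\hat\pi_p/\log(1-p)$. This has relative error at most $\gamma$. If $c_i=0$, every estimate equals one, and we return zero. Column sums use $B^\T$.

Choose the least $r$ with $k^{r^2}\ge n^2$, and start with $B=A$. In each of $r$ stages, apply Theorem~\ref{thm:learn} with $\eta=k^{-r}/2$, keeping the failure probability of the stage below $\delta/r$. Choose the $k$-coloring mask $M$ that minimizes $\langle\hat W,M\rangle$, and replace $B$ by $B\odot M$. The graph of $B$ is always $k$-colorable, so Eq.~\eqref{eq:color} gives $\langle W,M\rangle\le k^{-r}|W|_1$.

Initially $|W|_1<n^2$, so after $r$ stages $|W|_1<1$. Then $B$ is diagonal and $B\one=\diag(A)$. The cost is at most $(k^r\ell)^C$, and $r\log k\le\log k+\sqrt{2\log k\log n}\le3\sqrt{\log k\log n}$.
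\end{proof}

For fixed $k$ and $\delta$, this is $n^{o(1)}$ products, with no restriction on the degrees of the graph or the sizes of the entries. By Theorem~\ref{thm:nonadaptive}, nonadaptive algorithms with failure probability below $1/2$ need $\Omega(\sqrt n)$ products already for $k=2$.

\subsection{Estimation in polynomial time}

We now replace the nonconvex search by the vector coloring relaxation and rounding of Karger, Motwani and Sudan \cite{KMS}. Positive semidefinite masks include all colorings and the Gram matrices of Section~\ref{sec:mask}.

\begin{theorem}\label{thm:poly}
Fix $k\ge2$ and $\zeta>0$. Suppose that some positive semidefinite mask $M_*$ of order $k$ satisfies $\|A\odot M_*\|_\off\le\eps$. Then Eq.~\eqref{eq:goal} can be achieved, without knowing $M_*$, from
\[
O_{k,\zeta}\big(\ell^C\,\nu^{1-2/k+\zeta}\big)
\]
products with $A$ and $A^\T$, in time polynomial in $n$, $\ell$ and $\nu$.
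\end{theorem}
\begin{proof}
Put $\alpha=(1-2/k+\zeta/2)^{-1}$. As $\rho$ decreases to $-1/(k-1)$, the ratio $(1-\rho)/(1+\rho)$ tends to $k/(k-2)>\alpha$, read as $\infty$ if $k=2$. Fix $\rho\in(-1/(k-1),1)$ for which the ratio exceeds $\alpha$, and put $\mu=(1+(k-1)\rho)/k\in(0,1)$.

Draw standard Gaussian vectors $g_1,\dots,g_h$, and give a unit vector $v$ the color $\arg\max_l\langle g_l,v\rangle$. Let $s=\sqrt{2(1-\xi)\log h}$ for a fixed $\xi\in(0,1)$. The maximum is below $s$ with probability at most $\exp(-h^{\xi-o(1)})$. If $v$ and $v'$ get the same color and both maxima are at least $s$, then $\langle g_l,v+v'\rangle\ge2s$ for some $l$. When $\langle v,v'\rangle\le\rho$, this has probability at most $h^{1-2(1-\xi)/(1+\rho)}$. Choose $\xi$ small and then a constant $h$ large. Then $h^{-\alpha}\le1/2$, and each such pair gets the same color with probability at most $h^{-\alpha}/4$.

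Consider the convex set
\[
\mathcal K=\big\{K=(\one\one^\T+(k-1)G)/k:\ G\succeq0,\ G_{ii}=1,\ K_{ij}\ge0\big\}.
\]
Its members are Gram matrices of unit vectors. It contains $M_*\odot M_*$. Indeed, $M_*$ is the Gram matrix of unit vectors $x_i\in\R^k$, and $M_*\odot M_*-\one\one^\T/k$ is the Gram matrix of the matrices $x_ix_i^\T-I/k$.

One stage acts on $B=A\odot H$, where $H$ is the current mask. Put $\beta=\|B\|_\off$ and $W=B_\off\odot B_\off$, so that $\langle W,M_*\odot M_*\rangle\le\eps^2$. Apply Theorem~\ref{thm:learn} with the constant $\eta=\mu h^{-\alpha}/16$. Minimize $\langle\hat W,K\rangle$ over $\mathcal K$ to within $\eta\beta^2$, using Lemma~\ref{lem:sum} to estimate $\beta$. This semidefinite program is bounded and strictly feasible at $G=I$, so it takes polynomial time. Its solution satisfies
\[
\langle W,K\rangle\le\eps^2+3\eta\beta^2 .
\]
Write $G_{ij}=\langle v_i,v_j\rangle$ and color the $v_i$ as above. Pairs with $G_{ij}>\rho$ have $K_{ij}>\mu$. So the mask $M$ of this coloring satisfies
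\[
\E\langle W,M\rangle\le(\eps^2+3\eta\beta^2)/\mu+h^{-\alpha}\beta^2/4 .
\]
Draw $u$ independent colorings and keep the one with the smallest $\langle\hat W,M\rangle$. By Markov's inequality and Eq.~\eqref{eq:color}, except with probability $2^{-u}$,
\[
\|B\odot M\|_\off^2=\langle W,M\rangle\le\frac{2\eps^2}{\mu}+\Big(\frac{6\eta}{\mu}+\frac{h^{-\alpha}}2+2\eta\Big)\beta^2\le\frac{2\eps^2}{\mu}+h^{-\alpha}\beta^2 .
\]
Replace $H$ by $H\odot M$.

Use Lemma~\ref{lem:sum} to find $\bar\nu\in[\nu,4\nu]$. Starting from $H=\one\one^\T$, run $r=\lceil\log\bar\nu/(\alpha\log h)\rceil$ stages, each with failure probability $\delta/(3r)$. At the end $\|B\|_\off^2\le(1+4/\mu)\eps^2$, and Eq.~\eqref{eq:hoeffding} finishes with $O_{k,\zeta}(\ell)$ products with $B$. The first and last estimates each get failure probability $\delta/3$.

Each stage uses $O_{k,\zeta}((\ell+\log r)^C)$ products with $B$. Each of these costs at most $h^r\le h(4\nu)^{1-2/k+\zeta/2}$ products with $A$. Since $r=O_{k,\zeta}(\log\nu)$, the remaining factor $\nu^{\zeta/2}$ absorbs the powers of $r$.
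\end{proof}

\section{Conclusions}\label{sec:conclusion}

Probing does not require the location of the large entries to be known in advance. The variance of all masks of a given order can be predicted from few products, and repeated refinement reaches the accuracy of the best tailored combination of probing and projection. The cost is $\nu^{o(1)}$ whenever the tailored cost and $\log(n/\delta)$ are $\nu^{o(1)}$. Nonadaptive algorithms cannot achieve this in high dimension.

These results concern query complexity. The constant $C$ from our proofs is large, and we have not run numerical experiments. We have also not shown that the factor $\exp(C\sqrt{\log\kappa\log\nu})$ is necessary for adaptive algorithms. It remains open whether a number of products polynomial in $\kappa$, $\log n$ and $\log\nu$ is enough.

\begin{thebibliography}{99}\small
\bibitem{ACD} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco, \emph{Fixed-sparsity matrix approximation from matrix-vector products}, SIAM J. Matrix Anal. Appl. (2026), arXiv:2402.09379.
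\bibitem{ASY} S. Assadi, J. Sundaresan and H. Yazdanyar, \emph{Coloring graphs with few colors in the streaming model}, arXiv:2510.18177 (2025).
\bibitem{BN} R. A. Baston and Y. Nakatsukasa, \emph{Stochastic diagonal estimation: probabilistic bounds and an improved algorithm}, arXiv:2201.10684 (2022).
\bibitem{BKS} C. Bekas, E. Kokiopoulou and Y. Saad, \emph{An estimator for the diagonal of a matrix}, Appl. Numer. Math., 57 (2007).
\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, \emph{Uniform sampling for matrix approximation}, ITCS (2015).
\bibitem{CM} G. Cormode and S. Muthukrishnan, \emph{An improved data stream summary: the count-min sketch and its applications}, J. Algorithms, 55 (2005).
\bibitem{DM} P. Dharangutte and C. Musco, \emph{A tight analysis of Hutchinson's diagonal estimator}, SOSA (2023).
\bibitem{DKM} P. Drineas, R. Kannan and M. W. Mahoney, \emph{Fast Monte Carlo algorithms for matrices III: computing a compressed approximate matrix decomposition}, SIAM J. Comput., 36 (2006).
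\bibitem{ETW} E. N. Epperly, J. A. Tropp and R. J. Webber, \emph{XTrace: making the most of every sample in stochastic trace estimation}, SIAM J. Matrix Anal. Appl., 45 (2024).
\bibitem{FDHS} A. Fernandez, F. Dangel, P. Hennig and F. Schneider, \emph{Sketching low-rank plus diagonal matrices}, arXiv:2509.23587 (2025).
\bibitem{FM} P. Flajolet and G. N. Martin, \emph{Probabilistic counting algorithms for data base applications}, J. Comput. System Sci., 31 (1985).
\bibitem{FK} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999).
\bibitem{FRS} A. Frommer, M. Rinelli and M. Schweitzer, \emph{Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices}, arXiv:2308.07722 (2023).
\bibitem{GSO} A. S. Gambhir, A. Stathopoulos and K. Orginos, \emph{Deflation as a method of variance reduction for estimating the trace of a matrix inverse}, SIAM J. Sci. Comput., 39 (2017).
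\bibitem{Hae} W. Haemers, \emph{On some problems of Lov\'asz concerning the Shannon capacity of a graph}, IEEE Trans. Inform. Theory, 25 (1979).
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011).
\bibitem{HIS} E. Hallman, I. C. F. Ipsen and A. K. Saibaba, \emph{Monte Carlo methods for estimating the diagonal of a real symmetric matrix}, SIAM J. Matrix Anal. Appl., 44 (2023).
\bibitem{HLZ} Z. Han, W. Li and S. Zhu, \emph{Stochastic diagonal estimation with adaptive parameter selection}, arXiv:2410.11613 (2024).
\bibitem{KMS} D. Karger, R. Motwani and M. Sudan, \emph{Approximate graph coloring by semidefinite programming}, J. ACM, 45 (1998).
\bibitem{MR} C. Musco and I. Ramesh, \emph{Nearly instance optimal sparse matrix approximation from matrix-vector products}, arXiv:2606.12179 (2026).
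\bibitem{SLO} A. Stathopoulos, J. Laeuchli and K. Orginos, \emph{Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices}, SIAM J. Sci. Comput., 35 (2013).
\bibitem{TS} J. M. Tang and Y. Saad, \emph{A probing method for computing the diagonal of a matrix inverse}, Numer. Linear Algebra Appl., 19 (2012).
\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.
\bibitem{Tro} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\end{thebibliography}

\end{document}
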